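# On reflected vector autoregressive processes and functional equations with noncommuting recursive terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the transient and stationary joint transforms of the reflected vector autoregressive process $\tilde Z_n=[A\tilde Z_{n-1}+\tilde S_n-\tilde T_n]^+$ in any dimension. The matrix $A$ is nonnegative with spectral radius less than one, the components of $\tilde T_n$ are independent and exponential, and those of $\tilde S_n\ge0$ may be dependent. We assume that either $\tilde S_n$ has an exponential moment, or $A$ is primitive and $\tilde S_n$ has a logarithmic moment. The transform satisfies a functional equation whose recursive terms in general neither commute nor share a fixed point. We express it as a ratio of two explicit series, which contain no unknown constants and converge faster than any geometric series. Markov-modulated parameters are allowed, under the corresponding uniform assumptions on products of the matrices. An example shows that the formula can diverge when the tails are heavy and $A$ is not primitive.

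## 1 Introduction

This paper is concerned with the system of functional equations

$$z_i(s)=\sum_{J}\rho_{i,J}(s)\,\beta_i(\sigma_{i,J}(s))\sum_{l=1}^Mp_{l,i}\,z_l(\alpha_{i,J}(s)),\qquad i=1,\dots,M,\tag{1}$$

in the variable $s=(s_1,\dots,s_N)$. Here $J$ runs over subsets of $\{1,\dots,N\}$, the map $\sigma_{i,J}$ replaces $s_j$ by $\lambda_{i,j}$ for every $j\in J$, and

$$\alpha_{i,J}(s)=A_i^\top\sigma_{i,J}(s),\qquad \rho_{i,J}(s)=\prod_{j\notin J}\frac{\lambda_{i,j}}{\lambda_{i,j}-s_j}\prod_{j\in J}\frac{-s_j}{\lambda_{i,j}-s_j}.\tag{2}$$

Equation (1) is satisfied by the stationary Laplace–Stieltjes transforms (LSTs) $z_i(s)=\mathbb E(e^{-s\cdot\tilde Z}1_{\{Y=i\}})$ of the reflected VAR(1) process

$$\tilde Z_n=[A_{Y_n}\tilde Z_{n-1}+\tilde S_n-\tilde T_n]^+\in[0,\infty)^N.\tag{3}$$

In (3), $\{Y_n\}$ is an irreducible Markov chain on $\{1,\dots,M\}$, with transition matrix $P=(p_{l,i})$ and stationary vector $\pi$. The $A_i$ are nonnegative $N\times N$ matrices. Given the chain, all the vectors $\tilde S_n,\tilde T_n$ are independent. If $Y_n=i$, the service vector $\tilde S_n\geq 0$ has joint LST $\beta_i$, and the interarrival vector $\tilde T_n$ has independent $\exp(\lambda_{i,j})$ components. We allow $\lambda_{i,j}=\infty$, meaning that the component is zero. Such a $j$ is then excluded from $J$ and contributes the factor 1 in (2).

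One may think of $N$ queues between which work is redistributed, and partly discarded, at every step. Without modulation, $M=1$ and there is a single matrix $A$.

Call a product $A_{i_n}\cdots A_{i_1}$ *admissible* if $p_{i_k,i_{k+1}}>0$ for all $k<n$. We use the following assumptions, where moment conditions are required in every background state.

- **(S)** For some $m_0$, every admissible product of length $m_0$ has all column sums less than one. Moreover, $\mathbb E\log(1+|\tilde S_n|)<\infty$.
- **(L)** $\mathbb E e^{\eta|\tilde S_n|}<\infty$ for some $\eta>0$.
- **(P)** For some $q$, every admissible product of length $q$ has all entries positive.

For $M=1$, the matrix condition in (S) says that $A$ has spectral radius less than one, and (P) says that $A$ is primitive.

### 1.1 Related work

The case $N=M=1$ was solved by Boxma, Mandjes and Reed [6]. Random scalar multipliers are studied in [5], and Markov-modulated scalar workloads in [9, 10, 12]. The recent paper [11] gives tail asymptotics for a scalar branching version. Adan, Boxma and Resing [1] solve equations with several recursive terms when the contractions commute. Noncommuting contractions have been treated in particular queueing models, such as [4].

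The closest work is that of Dimitriou and Adan [12]. They derive (1) for $N=2$, $M=1$ and independent service components, and solve it for diagonal $A$. In that case the two queues do not interact. They list general matrices, arbitrary dimension, random matrices and noncommuting contractions as open problems. To our knowledge, no solution for a general matrix has appeared since.

The choice $A=I$, which (S) excludes, gives parallel queues with coupled input. Such models are usually approached through boundary value problems in two dimensions [8], or by ordering the service times [2].

Our starting point comes from dynamical systems. Ruelle [17] expressed Fredholm determinants of holomorphic transfer operators through periodic orbits; see also [3, 16]. Jenkinson and Pollicott [13] and Cipriano and Jurga [7] used this to write invariant quantities as ratios of rapidly convergent series. That mechanism is theirs. The use of Gelfand numbers to bound eigenvalues follows [3]. Compactness produced by a weight that vanishes at a boundary point is studied, in one variable, in [14].

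### 1.2 Our contribution

Theorem 1 gives the transient and stationary transforms of (3) for all $N$ and $M$, under (S) together with either (L) or (P). Under (S) and (L), Theorem 2 gives a second formula in which every term is a finite sum. The matrices need not commute, and i.i.d. matrices with finitely many values are included under the same assumptions.

Ruelle's theory does not apply directly to (1). The weights $\rho_{i,J}$ have poles that can meet the periodic orbits. More seriously, with heavy tails $\beta_i$ is singular at the fixed point $s=0$, so there is no complex neighbourhood on which to work. We remove the poles by analytic continuation in the matrices. We treat the singularity by summing out the steps without service and working on a domain with a suitably curved corner at the origin. A coupling argument shows that the denominator of the solution does not vanish.

The case of heavy tails without (P) is not covered. Proposition 5 shows that the formula of Theorem 1 can fail there.

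### 1.3 Organization of the paper

Section 2 states and proves the two theorems. Section 3 contains applications and the counterexample. Section 4 lists open questions.

## 2 The recursion: general theory

Let $\tilde Z_0=x\geq 0$, let $Y_0$ have any distribution, and put $z_i^n(s)=\mathbb E(e^{-s\cdot\tilde Z_n}1_{\{Y_n=i\}})$. For $y\ge0$ and $T\sim\exp(\lambda)$,

$$\mathbb Ee^{-s[y-T]^+}=\frac{\lambda e^{-sy}-se^{-\lambda y}}{\lambda-s}.$$

Applying this in each coordinate gives $z^n=Lz^{n-1}$, where $L=RL_0$ and

$$(L_0g)_i(s)=\beta_i(s)\sum_lp_{l,i}\,g_l(A_i^\top s),\qquad (Rg)_i(s)=\sum_J\rho_{i,J}(s)\,g_i(\sigma_{i,J}(s)).\tag{4}$$

The singularities of $Rg$ at $s_j=\lambda_{i,j}$ are removable and are always understood to be removed. Put

$$V=L-L_0,\qquad L_u=L_0+uV.$$

For $0\le u\le1$, the operator $L_u$ describes the model in which $\tilde T_n$ is subtracted with probability $u$.

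A *letter* is a pair $e=(i,J)$. Its weight is

$$h_e(u,s)=\big[(1-u)1_{\{J=\emptyset\}}+u\rho_e(s)\big]\,\beta_i(\sigma_e(s)).$$

For a word $w=(e_1,\dots,e_n)$ with $e_k=(i_k,J_k)$, set $s^{(1)}=s$ and $s^{(k+1)}=\alpha_{e_k}(s^{(k)})$. Iterating (4) yields the finite sum

$$(L_u^ng)_i(s)=\sum_{w:\,i_1=i}\ \sum_{i_{n+1}}\ \prod_{k=1}^n\big[p_{i_{k+1},i_k}h_{e_k}(u,s^{(k)})\big]\,g_{i_{n+1}}(s^{(n+1)}).\tag{5}$$

Call $w$ *closed* if $p_w:=\prod_{k=1}^n p_{i_{k+1},i_k}>0$ with $i_{n+1}=i_1$. The map $s\mapsto s^{(n+1)}$ is affine, say $Q_ws+b_w$, with $0\le Q_w\le(A_{i_1}\cdots A_{i_n})^\top$. For a closed word, (S) shows that $Q_w$ has spectral radius less than one. So $s^{(1)}=(I-Q_w)^{-1}b_w\ge0$ generates a periodic orbit. Using this orbit for each $w$, define the polynomial

$$t_n(u)=\sum_{w\text{ closed},\ |w|=n}\frac{p_w}{\det(I-Q_w)}\prod_{k=1}^nh_{e_k}(u,s^{(k)}).\tag{6}$$

If an orbit meets a pole of a weight, we replace every $A_i$ by $\theta A_i$ and let $\theta\uparrow1$ in (6). The existence of this limit is part of the theorems.

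For $0\le r<1$ let $z(r,s)=(1-r)\sum_{n\geq0} r^nz^n(s)$, and let $z(1,s)$ be the stationary transform. The same quantity for the model without service is

$$\Pi=(1-r)\sum_{n\ge0}r^nL_0^nz^0\quad(r<1),\qquad \Pi=\lim_{n\to\infty}L_0^n\pi\quad(r=1).\tag{7}$$

For $M=r=1$ this is the infinite product $\prod_{k\ge0}\beta((A^\top)^ks)$. Writing $[u^n]$ for the coefficient of $u^n$, define

$$K=\sum_{m\ge0}r^{m+1}L_0^mV,\qquad \tau_n=n\sum_{m\ge n}\frac{r^m}{m}\,[u^n]t_m(u)\quad(n\geq1),\tag{8}$$

$$\delta_0=1,\qquad \delta_n=-\frac1n\sum_{k=1}^n\tau_k\delta_{n-k},\qquad \Phi_n=\sum_{k=0}^n\delta_{n-k}K^k\Pi.\tag{9}$$

All these quantities are determined directly by the model parameters. We write $\Delta(u)=\sum_n\delta_nu^n$. For $H\ge1$ let

$$\Sigma_H=\{s:\ |\mathrm{Im}\,s_j|\le H\,\mathrm{Re}\,s_j,\ \ \mathrm{Re}\,s_j\le H\ \text{ for all }j\}.$$

These sets cover $[0,\infty)^N$ and the product of the open right half-planes.

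**Theorem 1.** *Assume (S), and either (L) or (P). Fix $r\in[0,1]$ and $H\ge1$. Then the series that define $\tau_n$ and $K^n\Pi(s)$, $s\in\Sigma_H$, converge. Moreover, $\sum_n\delta_n\ne0$ and*

$$z(r,s)=\frac{\sum_{n\ge0}\Phi_n(s)}{\sum_{n\ge0}\delta_n},\qquad s\in\Sigma_H.\tag{10}$$

*There are $C,c>0$ such that*

$$|\delta_n|+\sup_{s\in\Sigma_H}|\Phi_n(s)|\le C\exp(-cn^{1+\gamma}),\tag{11}$$

*where $\gamma=1/N$ under (L) and $\gamma=1/(6N)$ under (P).*

**Theorem 2.** *Assume (S) and (L). Define the finite sums*

$$d_0=1,\qquad d_n=-\frac1n\sum_{k=1}^nt_k(1)\,d_{n-k},\qquad \Psi_n=\sum_{k=0}^nd_{n-k}L^kz^0.$$

*For each $H\geq1$ there are $C,c>0$ with $|d_n|+|\Psi_n(s)|\le C\exp(-cn^{1+1/N})$ on $\Sigma_H$. Moreover, $\sum_n nd_n\neq0$, and for $|r|<1$ and $s\in\Sigma_H$,*

$$\sum_{n\ge0}r^nz^n(s)=\frac{\sum_nr^n\Psi_n(s)}{\sum_nr^nd_n},\qquad z(1,s)=-\frac{\sum_n\Psi_n(s)}{\sum_nnd_n}.\tag{12}$$

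*In particular, the transient transform is meromorphic in $r$ in the whole plane.*

Truncating the stationary formula in (12) at order $n$ uses only words of length at most $n$, and leaves an error $O(\exp(-cn^{1+1/N}))$. The iterate $z^n$ uses the same words, but the contraction estimate gives it at best a geometric rate.

### 2.1 Preliminaries

We first simplify (S), using the path-dependent Lyapunov construction familiar from switched systems [15].

**Lemma 3.** *In proving Theorems 1 and 2 we may assume that there are vectors $\mu_i>0$ and $\kappa\in(0,1)$ with*

$$A_i^\top\mu_i\le\kappa\mu_l\quad\text{whenever }p_{l,i}>0.\tag{13}$$

**Proof.** Write $m=m_0$ and take $(Y_n,\dots,Y_{n+m-1})$ as the background state. Closed words and their weights are unchanged, and so are (S), (L) and (P). The injection

$$g\mapsto\big(g_{i_1}p_{i_1,i_2}\cdots p_{i_{m-1},i_m}\big)_{(i_1,\dots,i_m)}$$

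intertwines the old and new versions of $L_0$ and $R$. It carries $z^0$ and $\pi$ to their new versions. Hence the theorems for the new chain imply those for the old one.

Put $\mu_{(i_1,\dots,i_m)}=\mathbf 1+\sum_{k=2}^m(A_{i_k}\cdots A_{i_2})^\top\mathbf 1$. Then

$$\mu_{(l,i_1,\dots,i_{m-1})}-A_{i_1}^\top\mu_{(i_1,\dots,i_m)}=\mathbf 1-(A_{i_m}\cdots A_{i_1})^\top\mathbf 1>0.$$

There are finitely many states, so (13) follows. ∎

By (13), two copies of (3) with the same input satisfy

$$\mu_{Y_n}\cdot|\tilde Z_n-\tilde Z'_n|\le\kappa^n\,\mu_{Y_0}\cdot|\tilde Z_0-\tilde Z_0'|,\tag{14}$$

with absolute values taken componentwise. This remains true if some of the $\tilde T_k$ are omitted.

Now take the input stationary and start empty at time $-n$. The state at time 0 increases with $n$ and is bounded by

$$\sum_{k\ge0}A_{Y_0}\cdots A_{Y_{1-k}}\tilde S_{-k}.\tag{15}$$

This sum is finite almost surely, by (S) and the Borel–Cantelli lemma. So a stationary law exists, and it is unique by (14). The same argument gives the limit in (7).

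**Eigenvalues and determinants.** For a bounded operator $U$ between normed spaces, the Gelfand number $\omega_k(U)$ is the infimum of the norms of its restrictions to closed subspaces of codimension less than $k$. For compact operators on a Hilbert space these are the singular values.

For $0<\gamma\leq1$, say that $U$ is of *type $\gamma$* if $\omega_k(U)\le Ce^{-ck^\gamma}$ for all $k$. This property is preserved by finite sums, by composition with bounded operators, and by finite-rank perturbations. The new constants depend only on the old ones, the number of summands, and the norms and ranks involved.

We use the following facts about a trace-class operator $U$ on a Hilbert space [18, Chapter 3]. Let $\nu_k$ be its eigenvalues, listed with algebraic multiplicity in order of decreasing modulus. Then $\operatorname{tr}U=\sum_k\nu_k$, and the entire function $\det(I-uU)$ satisfies

$$\det(I-uU)=\prod_k(1-u\nu_k)=\exp\Big(-\sum_{n\ge1}\frac{u^n}n\operatorname{tr}U^n\Big),\tag{16}$$

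the last equality holding for small $u$. If $U'f=Uf+\ell(f)g$, with $\ell$ a bounded functional, then

$$\det(I-uU)-\det(I-uU')=u\det(I-uU)\,\ell\big((I-uU)^{-1}g\big).\tag{17}$$

The next lemma lets us estimate the determinant using a different norm.

**Lemma 4.** *Let $U$ be trace class on a Hilbert space $\mathcal H$ that is a linear subspace of a normed space $\mathcal C$. Suppose $U$ extends boundedly to $\mathcal C$, and $U^d$ is of type $\gamma$ on $\mathcal C$ with constants $C,c$. Then*

$$|\nu_n|^d\le C\sqrt n\,e^{-cn^\gamma/2},\qquad \big|[u^n]\det(I-uU)\big|\le C'e^{-c'n^{1+\gamma}},$$

*where $C',c'>0$ depend only on $C,c,d,\gamma$.*

**Proof.** If $\nu_n\ne0$, choose an $n$-dimensional invariant subspace on which the eigenvalues are $\nu_1,\dots,\nu_n$. By John's theorem, the norm of $\mathcal C$ on this subspace is within a factor $\sqrt n$ of a Euclidean norm. By the min–max principle, the singular values of the restriction of $U^d$ are then at most $\sqrt n\,\omega_k(U^d)$. Taking determinants,

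$$|\nu_n|^{dn}\le|\nu_1\cdots\nu_n|^d\le n^{n/2}\prod_{k\le n}\omega_k(U^d).$$

The first bound follows, since $\sum_{k\le n}k^\gamma\ge n^{1+\gamma}/2$.

Rewrite that bound as $|\nu_k|\le C_1e^{-2c_1k^\gamma}$. The $n$th coefficient in (16) is at most

$$\sum_{k_1<\dots<k_n}|\nu_{k_1}\cdots\nu_{k_n}|\le\exp\Big(-c_1\sum_{k\le n}k^\gamma\Big)\Big(C_1\sum_{k\geq1}e^{-c_1k^\gamma}\Big)^n,$$

which gives the second bound. ∎

**Domains.** For a bounded convex open set $G\subset\mathbb C$ with $0\in\overline G$, put $\Omega_i=\prod_j(\mu_{i,j}G)$. By (13) and convexity,

$$A_i^\top\overline{\Omega}_i\subset\kappa\,\overline\Omega_l\quad\text{whenever }p_{l,i}>0.\tag{18}$$

Let

$$G_0=\{x+\mathrm iy:\ 0<x<1/e,\ |y|<\varphi(x)\},\qquad \varphi(x)=4Hx\Big(1-\frac1{\log(1/x)}\Big).$$

The derivative of $\varphi$ decreases from $4H$ to $-4H$, so $G_0$ is convex. Multiply all $\mu_i$ by a large constant, so that $\Sigma_H\subset\prod_j(\mu_{i,j}\overline G_0)$ and every finite $\lambda_{i,j}$ lies in $\mu_{i,j}G_0$. Fix a closed disc $D_{i,j}\subset\mu_{i,j}G_0$ centred at $\lambda_{i,j}$.

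Suppose $G\supseteq G_0$, and let $g_i$ be continuous on $\overline\Omega_i$ and holomorphic inside. The operator $R$ acts on $g_i$ as the product over $j$ of the maps

$$f\mapsto f(s)+s_j\frac{f(s)-f(\sigma_{i,\{j\}}(s))}{\lambda_{i,j}-s_j}.$$

Estimate the quotient directly when $s_j\notin D_{i,j}$, and by the maximum principle when $s_j\in D_{i,j}$. This gives, on $\overline\Omega_i$,

$$|(Rg)_i(s)|\le C\sup\big\{|g_i(s')|:\ s'_j\in\{s_j\}\cup D_{i,j}\text{ for all }j\big\},\tag{19}$$

$$|(Rg-g)_i(s)|\le C|s|\sup|g_i|.\tag{20}$$

Here $D_{i,j}=\emptyset$ if $\lambda_{i,j}=\infty$.

### 2.2 The light-tailed case

**Proof of Theorem 2, and of Theorem 1 under (L).** The set $\overline G_0$ lies in a closed disc tangent to the imaginary axis at 0. Let $G$ be a slightly larger concentric open disc, such that $\beta_i$ is holomorphic near $\overline\Omega_i$.

Let $\mathcal H$ be the Hilbert space of vectors $g=(g_i)$ with $g_i$ holomorphic and square integrable on the polydisc $\Omega_i$. Let $\mathcal H_0=\{g:g(0)=0\}$. Since $(L_ug)(0)=P^\top g(0)$, every $L_u$ preserves $\mathcal H_0$, and $V$ maps $\mathcal H$ into $\mathcal H_0$.

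**Step 1: $L_u$ is of type $1/N$.** The normalized monomials about the centres of the polydiscs form an orthonormal basis. Since $0\in G$, the set $\kappa\overline\Omega_l$ is compact in $\Omega_l$. On it, basis elements of degree $d$ are $O(\vartheta^d)$ for some $\vartheta<1$. By (18) and (19), their images under $L_u$ have norm $O(\vartheta^d)$. There are $O(d^N)$ basis elements of degree less than $d$, and the claim follows. In particular, $L_u$ and $V$ are trace class.

**Step 2: $\operatorname{tr}L_u^n=t_n(u)$.** Replace each $A_i$ by $\theta A_i$. The bounds of Step 1 are uniform for $\theta$ in a complex neighbourhood of $[0,1]$, so the trace is holomorphic there.

The sum (6) is meromorphic near $[0,1]$. Indeed, its orbits are holomorphic in $\theta$, are nonnegative for $\theta\in[0,1]$, and vanish at $\theta=0$. In particular, no denominator vanishes identically. It therefore suffices to prove the identity for small $\theta>0$. This will also show that any singularity of (6) at $\theta=1$ is removable.

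Take a polydisc $\Omega'$ centred at 0, with radius less than every $\lambda_{i,j}$ and closure inside every $\Omega_i$. Let $\mathcal H'$ be the corresponding Hilbert space, and let $\iota:\mathcal H\to\mathcal H'$ be restriction. For small $\theta$ we have $\theta A_i^\top\overline\Omega_i\subset\frac12\Omega'$. As in Step 1, the formula for $L_u$ then defines a trace-class map $\hat L:\mathcal H'\to\mathcal H$. The operators on $\mathcal H$ and $\mathcal H'$ are $\hat L\iota$ and $\iota\hat L$, so their powers have equal traces.

On $\overline{\Omega'}$ each individual weight is holomorphic, and each $\alpha_e$ maps into $\frac12\Omega'$. We can now use the fixed-point formula [17, 16, 3]: if $h$ and $\alpha$ are holomorphic near $\overline{\Omega'}$ and $\alpha(\overline{\Omega'})\subset\Omega'$, then $f\mapsto h\cdot(f\circ\alpha)$ has trace

$$\frac{h(s^*)}{\det(I-\alpha'(s^*))},$$

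where $s^*$ is the unique fixed point of $\alpha$. Applying this to the diagonal blocks of (5) gives (6).

**Step 3: On $\mathcal H_0$, the spectral radius of $L_u$ is at most $\kappa_u:=\kappa(|u|+|1-u|)$.** Consider vectors $g$ with one component equal to $e^{-x\cdot s}-1$, $x\ge0$, and the others zero. They span a dense subspace of $\mathcal H_0$, since difference quotients in $x$ produce all nonconstant monomials in $s$.

Expand $L_u^n=((1-u)L_0+uL)^n$. Each product of $L_0$'s and $L$'s sends such a $g$ to the difference of the transforms of two copies of (3). The copies start from $x$ and from 0, with service omitted at prescribed steps. By (14), $(L_u^ng)(s)=O(\kappa_u^n)$ at every real $s\ge0$. Hence $\zeta\mapsto((\zeta-L_u)^{-1}g)_i(s)$ has no pole in $|\zeta|>\kappa_u$.

Suppose there were an eigenvalue in that region. Its spectral projection would be nonzero on one of these $g$, by density. The projected function would be nonzero at some positive real point, by the identity theorem. This would give a nonzero residue, a contradiction.

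**Step 4: Proof of Theorem 2.** By (16) and Step 2, $\sum d_nr^n=\det(I-rL)$. Apply (17) with $U=L$, $g=z^0$ and $\ell(f)=f_i(s)$. It expresses the $i$th component of $r\sum r^n\Psi_n(s)$ as a difference of two determinants. Both operators are of type $1/N$, uniformly in $s\in\Sigma_H$. Lemma 4 with $\mathcal C=\mathcal H$ gives the stated bounds, and the first formula in (12) follows.

On $\mathcal H/\mathcal H_0$ the operator $L$ acts as $P^\top$. Together with Step 3, this shows that $L$ has spectral radius one and that 1 is an algebraically simple eigenvalue. Thus $\sum nd_n\neq0$. The stationary transform is

$$\lim_nL^n\pi=\pi+\sum_{n\geq0}L^n(L\pi-\pi)\in\mathcal H,$$

so it is the eigenvector whose components at $s=0$ sum to one. As $r\uparrow1$, the vector $(1-r)(I-rL)^{-1}z^0$ converges to an eigenvector with the same normalization. This gives the second formula in (12).

**Step 5: Proof of Theorem 1 under (L).** By Step 3, the powers of $L_0$ decay geometrically on $\mathcal H_0$. Hence $\Pi\in\mathcal H$, the series for $K$ converges in trace norm, and $K$ is of type $1/N$.

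The operator $K^n$ is the sum of all products of $L_0$'s and $V$'s that contain $n$ factors $V$ and end in $V$. A product of length $m$ has weight $r^m$. By cyclicity of the trace, the products of length $m$ contribute $\frac nm r^m[u^n]\operatorname{tr}L_u^m$. So $\operatorname{tr}K^n=\tau_n$, and (9) gives

$$\Delta(u)=\det(I-uK),\qquad\sum_nu^n\Phi_n=\Delta(u)(I-uK)^{-1}\Pi.\tag{21}$$

The bound (11) follows from (17) and Lemma 4, as in Step 4.

The range of $K$ lies in $\mathcal H_0$, and on that space $I-rL_u=(I-rL_0)(I-uK)$. By Step 3,

$$\Delta(u)\ne0\quad\text{in the ellipse }\ |u|+|1-u|<1/\kappa.\tag{22}$$

This ellipse contains 0 and 1.

Finally, write $z=z(r,\cdot)$. Then $z-\Pi\in\mathcal H_0$ and $(I-rL_0)(z-\Pi)=rVz$. Hence $z=\Pi+Kz$, and (10) is (21) at $u=1$. ∎

### 2.3 General service times

**Proof of Theorem 1 under (P).** We obtain bounds that do not depend on the service distributions, and then pass to the limit from bounded service times.

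From now on $\Omega_i=\prod_j(\mu_{i,j}G_0)$. Let $\mathcal C$ be the space of vectors $g$ with $g_i$ continuous on $\overline\Omega_i$ and holomorphic inside. With $|s|_i=\max_j|s_j|/\mu_{i,j}$, put

$$\|g\|_{\mathcal C}=\max_i\sup_s\frac{|g_i(s)|}{\pi_i},\qquad\|g\|_{\mathcal B}=\max_i\sup_{s\ne0}\frac{|g_i(s)|}{\pi_i|s|_i}.$$

Let $\mathcal B\subset\mathcal C$ be the subspace on which the second norm is finite. By (P) and irreducibility, no $A_i$ has a zero column. Hence $A_i^\top\Omega_i\subset\Omega_l$ when $p_{l,i}>0$, and $L_0$ acts on $\mathcal C$. **All constants in Steps 1–4 are independent of the service distributions.**

**Step 1: Norm bounds.** We have $|\beta_i|\le1$ on $\overline\Omega_i$ and $\sum_l\pi_lp_{l,i}=\pi_i$. Also $|A_i^\top s|_l\le\kappa|s|_i$ when $p_{l,i}>0$. Together with (20), these give

$$\|L_0\|_{\mathcal C\to\mathcal C}\le1,\qquad\|L_0\|_{\mathcal B\to\mathcal B}\le\kappa,\qquad\|V\|_{\mathcal C\to\mathcal B}\le C.\tag{23}$$

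So the series for $K$ converges in the norm of operators from $\mathcal C$ to $\mathcal B$, with a uniform bound. Since $\Pi$ is a vector of LSTs, $\|\Pi\|_{\mathcal C}\le1/\min_i\pi_i$.

**Step 2: A covering estimate.** Let $x+\mathrm iy\in\kappa\overline G_0$ with $x>0$. Then

$$\varphi(x)-|y|\ \ge\ \varphi(x)-\kappa\varphi(x/\kappa)\ \ge\ \frac{4Hx\log(1/\kappa)}{\log^2(1/x)}.$$

The function $\varphi$, extended by zero, is Lipschitz. So the distance from $x+\mathrm iy$ to the complement of $G_0$ is at least $cx/\log^2(1/x)$. A sector with straight sides would leave no such margin.

For $d\geq1$ put $\Gamma_d=\{\zeta\in\kappa\overline G_0:\mathrm{Re}\,\zeta\ge2^{-d}\}$. For $k\le d$, the part of $\Gamma_d$ with $2^{-k}\le\mathrm{Re}\,\zeta\le2^{1-k}$ has diameter $O(2^{-k})$. Its distance from the complement of $G_0$ is at least $c2^{-k}/d^2$. It is therefore covered by $O(d^4)$ discs whose doubles lie in $G_0$. Consequently, $\prod_j(\mu_{l,j}\Gamma_d)$ is covered by $O(d^{5N})$ polydiscs whose doubles lie in $\Omega_l$.

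Let $\mathcal B_d$ consist of those $g\in\mathcal B$ whose components vanish to order $d$ at the centres of the corresponding polydiscs. Its codimension is $O(d^{6N})$. The Schwarz lemma, applied on complex lines through the centres, gives

$$|g_l|\le C2^{-d}\|g\|_{\mathcal B}\quad\text{on }\prod_j(\mu_{l,j}\Gamma_d),\qquad g\in\mathcal B_d.\tag{24}$$

**Step 3: Every product $W$ of $q$ factors from $\{L_0,V\}$ is of type $1/(6N)$ as a map from $\mathcal B$ to $\mathcal C$.** Every point $s'$ in (19) satisfies $\mathrm{Re}\,s'\ge c\,\mathrm{Re}\,s$ componentwise. Apply (19) and (18) $q$ times. This bounds $|(Wg)_i(s)|$ by a constant times the supremum of $|g_l(s')|$ over points $s'\in\kappa\overline\Omega_l$ with

$$\mathrm{Re}\,s'\ge c\,B^\top\mathrm{Re}\,s$$

for some admissible product $B$ of length $q$.

By (P), all entries of $B$ are positive. Since $G_0$ lies in a sector, $\max_j\mathrm{Re}\,s_j\ge c|s|$. Hence there is $c_1>0$ such that $\mathrm{Re}\,s'_j/\mu_{l,j}\ge c_1|s|$ for every $j$.

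Let $g\in\mathcal B_d$. If $c_1|s|\ge2^{-d}$, then (24) gives $|(Wg)_i(s)|\le C2^{-d}\|g\|_{\mathcal B}$. If $c_1|s|<2^{-d}$, the same bound holds because $W$ is bounded on $\mathcal B$. As $\mathcal B_d$ has codimension $O(d^{6N})$, the claim follows.

**Step 4: Uniform bounds for bounded service times.** Expand $K^q$ and group the products by their $q$ leftmost factors. By (23),

$$K^q=\sum_WW\,U_W,$$

a sum of at most $2^q$ terms in which each $U_W$ is uniformly bounded on $\mathcal B$. Since $K$ maps $\mathcal C$ into $\mathcal B$, Step 3 shows that $K^{q+1}$ is of type $1/(6N)$ on $\mathcal C$.

Now let $K'f=Kf+f_i(s)\Pi$, with $s\in\Sigma_H$. The difference $(K')^{q+1}-K^{q+1}$ has uniformly bounded norm and rank at most $q+1$. So $(K')^{q+1}$ is also of type $1/(6N)$.

If the service times are bounded, Section 2.2 applies, and restriction embeds its space $\mathcal H$ in $\mathcal C$. Lemma 4, (17) and (21) then give (11) with $\gamma=1/(6N)$ and uniform constants.

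We also need to control the series for $\tau_n$. For $n\ge1$, the coefficient $[u^n]t_m(u)$ is a sum of $\binom mn$ traces of products of length $m$ with $n$ factors $V$. If $m>q$, each product can be rotated to the form $WUV$, with $W$ as in Step 3. By (23), $\|U\|_{\mathcal B\to\mathcal B}\le C^{n+1}\kappa^m$. Summing the eigenvalue bound in Lemma 4, with $d=1$, gives

$$\big|[u^n]t_m(u)\big|\le\binom mnC^{n+1}\kappa^m,\qquad m>q.\tag{25}$$

**Step 5: Convergence of the coefficients.** Truncate every service component at level $b$, and mark the resulting quantities by a superscript $b$.

The difference between the original and truncated workloads is bounded by (15) with $\tilde S-\tilde S^b$ in place of $\tilde S$, or by its finite analogue in the transient case. This bound tends to zero almost surely. So the transforms $\beta_i^b$, $\Pi^b$ and $z^b(r,\cdot)$ converge to their untruncated versions, uniformly on bounded subsets of $\mathrm{Re}\,s\ge0$. It follows that $L_0^b\to L_0$ and $V^b\to V$ in the norms of (23). Hence $K^b\to K$ in operator norm.

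Next fix $m$ and consider (6). A word with all $J_k$ empty has orbit 0, and its contribution does not involve the $\beta_i$.

For any other closed word, the orbit is strictly positive. Indeed, one of the vectors $\sigma_{e_k}(s^{(k)})$ is nonzero, and no $\sigma_e$ removes a positive coordinate. By (P), all coordinates are positive after $q$ further steps and remain so. By periodicity they are positive throughout.

Thus, for complex $\theta$ in a small disc about 1, these orbits have positive real parts. We can choose the disc, independently of $b$, so that the denominators vanish at most at $\theta=1$. By Step 2 of Section 2.2, $t_m^b(u)$ is holomorphic in $\theta$ throughout the disc. It converges uniformly on circles about 1 to the untruncated sum. By the maximum principle, that sum has a removable singularity at 1, and $t_m^b(u)\to t_m(u)$ coefficientwise.

By (25) and dominated convergence, the series for $\tau_n$ converges absolutely and $\tau_n^b\to\tau_n$. Hence $\delta^b_n\to\delta_n$ and $\Phi_n^b\to\Phi_n$.

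**Step 6: Passage to the limit.** The uniform bound (11) passes to the limit. It also shows that $\Delta^b\to\Delta$ locally uniformly in the plane.

The ellipse in (22) does not depend on $b$, and $\Delta(0)=1$. By Hurwitz's theorem, $\Delta$ has no zero in that ellipse. In particular $\Delta(1)\ne0$. Letting $b\to\infty$ in

$$\Delta^b(1)\,z^b(r,s)=\sum_n\Phi_n^b(s)$$

proves (10). ∎

## 3 Application examples

### 3.1 The scalar case

Let $N=M=1$ and $A=a\in(0,1)$. The two maps are $s\mapsto as$ and the constant map $s\mapsto a\lambda$. A closed word that contains the constant map has $Q_w=0$ and splits into blocks ending with that map. Summing over cyclic arrangements of blocks gives a logarithm, and (8)–(9) reduce to

$$\Delta(u)=1+u\beta(\lambda)\sum_{k\ge1}\frac{(ra)^k}{1-a^k}\prod_{l=1}^{k-1}\beta(a^l\lambda)\Big(1+\frac{ua^l}{1-a^l}\Big).\tag{26}$$

At $r=u=1$ this is the denominator of the known scalar solution [6], in the form given in [12, Section 4.2.2]. Thus (10) is the multidimensional version of that solution.

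### 3.2 Two interacting queues

Let $N=2$ and $M=1$. Suppose $A$ has spectral radius less than one, $a_{1,2}a_{2,1}>0$ and $a_{1,1}+a_{2,2}>0$. Then (P) holds. Theorem 1 therefore solves the bivariate equation of [12] for every joint service law with a logarithmic moment.

To illustrate (6), put $D=\det(I-A)$, $y_1=a_{2,1}\lambda_2/(1-a_{1,1})$ and $y_2=a_{1,2}\lambda_1/(1-a_{2,2})$. Then

$$t_1(1)=\frac1D-\Big(\frac1D-\frac1{1-a_{2,2}}\Big)\frac{\lambda_2\beta(\lambda_1,y_2)}{\lambda_2-y_2}-\Big(\frac1D-\frac1{1-a_{1,1}}\Big)\frac{\lambda_1\beta(y_1,\lambda_2)}{\lambda_1-y_1}+\rho_{\{1,2\}}(A^\top\lambda)\beta(\lambda).$$

The stationary probability that both queues are empty is $\beta(\lambda)\,z(1,A^\top\lambda)$.

### 3.3 A reflected autoregression of higher order

Consider

$$W_n=[a_1W_{n-1}+\dots+a_NW_{n-N}+S_n-T_n]^+,$$

with $a_l\ge0$, $a_N>0$, $\sum_l a_l<1$ and $T_n\sim\exp(\lambda)$. The vector $(W_n,\dots,W_{n-N+1})$ satisfies (3) with a companion matrix and $\lambda_j=\infty$ for $j\ge2$. If the lags $l$ with $a_l>0$ have greatest common divisor one, then (P) holds and a logarithmic moment suffices.

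Here (6) simplifies. Let $B$ be the circulant matrix on $\mathbb Z_n$ given by $(By)_k=\sum_la_ly_{k-l}$. For $\mathcal J\subseteq\mathbb Z_n$, solve $y=\lambda$ on $\mathcal J$ and $y=By$ off $\mathcal J$, and put $x=By$. Eliminating the delayed coordinates from the periodic orbits and from the determinants gives

$$t_n(u)=\sum_{\mathcal J\subseteq\mathbb Z_n}\frac1{\det(I-B)_{\mathcal J^c}}\prod_{k\in\mathcal J}\frac{-ux_k\beta(\lambda)}{\lambda-x_k}\prod_{k\notin\mathcal J}\Big(1+\frac{ux_k}{\lambda-x_k}\Big)\beta(x_k),$$

where $\det(I-B)_{\mathcal J^c}$ is the principal minor on the complement of $\mathcal J$. No poles occur, since $x_k\le\lambda\sum_la_l<\lambda$.

### 3.4 Dependent and non-exponential interarrival times

For $t,t'\ge0$ we have $[[y-t]^+-t']^+=[y-t-t']^+$. So an additional exponential phase can be represented by an additional background state with matrix $I$ and zero input. This preserves (S), (L) and (P), provided the number of consecutive additional states is bounded.

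Under those assumptions the theorems therefore cover finite mixtures of laws in which $\tilde S_n$ is independent of $\tilde T_n$ and the components of $\tilde T_n$ are independent Erlang variables. Such mixtures, even with bounded $\tilde S_n$, are weakly dense among all joint laws of $(\tilde S_n,\tilde T_n)$ on $[0,\infty)^{2N}$.

Parameters that depend on a transition of the chain, as in [12, Section 3.1], are covered by taking the transition as the background state.

### 3.5 Heavy tails without primitivity

**Proposition 5.** *There is a model with $M=1$, $N=2$, $A=aI$ and $\lambda=(1,\infty)$ that satisfies (S), and for which the series $\sum_n\Phi_n(s)$ with $r=1$ diverges at some $s\in(0,\infty)^2$.*

**Proof.** Take $a=0.9$. Let $\mathcal L_u$ be the scalar operator of Section 3.1 with $\lambda=1$ and $\beta\equiv1$. By (26) and the $q$-binomial theorem,

$$\det(I-r\mathcal L_u)=\Delta(u)\prod_{k\geq0}(1-ra^k)=(1-r)\prod_{k\ge1}\big(1-(1-u)ra^k\big).$$

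Consider the model with matrix $\mathrm{diag}(a,a')$, rates $(1,\infty)$ and zero input, where $0<a'<1$. Its operator is the tensor product of $\mathcal L_u$ and $f(t)\mapsto f(a't)$. Its stationary determinant $\Delta$ therefore vanishes exactly where

$$(1-u)a^k(a')^l=1\quad\text{for some }k\ge1,\ l\ge0.\tag{27}$$

Put $u_0=1-a^{-3/2}\in(-1,0)$. Let $O$ be a closed disc about $u_0$, inside the open unit disc, that contains no other point $1-a^{-k/2}$. The operator $(I-\sqrt a\,\mathcal L_u)^{-1}$ has a pole at $u_0$, and hence so does $(I-\sqrt a\,\mathcal L_u)^{-1}\mathcal L_u$. The exponentials span a dense subspace, so there is $x\ge0$ such that

$$v(u)=(I-\sqrt a\,\mathcal L_u)^{-1}\mathcal L_u\,e^{-xs_1}$$

has a pole at $u_0$. Now take

$$\beta(s)=1-\varepsilon+\varepsilon\exp(-axs_1-\sqrt{s_2}).$$

The second service component is either zero or positive $\frac12$-stable, so (S) holds.

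All periodic orbits have $s_2=0$. So $\Delta$ is the same as for the bounded model in which the second service component is zero. By continuity in $\varepsilon$ and (27) with $a'=a$, it has no zero in $O$ for small $\varepsilon$.

On the other hand, the substitution $t=\sqrt{s_2}$ turns $F(u,s)=\sum_nu^nK^n\Pi(s)$ into the corresponding function of another bounded model. That model has matrix $\mathrm{diag}(a,\sqrt a)$ and service transform $1-\varepsilon+\varepsilon e^{-axs_1-t}$. By Section 2.2, $F$ is meromorphic in $u$, and in that model $F-1\in\mathcal H_0$ solves

$$(I-L_u)(F-1)=\varepsilon\big(e^{-t}\mathcal L_ue^{-xs_1}-1\big).$$

By (27) with $a'=\sqrt a$, the inverse on $\mathcal H_0$ exists and is analytic in small $\varepsilon$, uniformly for $u\in\partial O$. Differentiating at $t=0$ gives

$$\partial_tF|_{t=0}=-\varepsilon v(u)+O(\varepsilon^2),\qquad u\in\partial O.$$

For small $\varepsilon>0$, some integral $\oint_{\partial O}(u-u_0)^kF\,du$ with $k\geq0$ is therefore a nonzero holomorphic function of $(s_1,t)$. Hence $F(\cdot,s)$ has a pole in $O$ for some positive real $s$. So does $\Delta(u)F(u,s)$, whose Taylor series $\sum_nu^n\Phi_n(s)$ must then have radius of convergence less than one. ∎

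## 4 Conclusion and suggestions for future research

We have expressed the joint transform of a reflected VAR(1) process through the periodic orbits of the maps in its functional equation. The result holds in any dimension for nonnegative, uniformly contracting matrices and exponential interarrival times, provided that the service times are light tailed, or have a logarithmic moment and the matrix products become positive. Neither commutativity nor a common fixed point is needed.

Proposition 5 shows that heavy tails without primitivity can produce poles that the periodic orbits do not detect. It would be interesting to find the right denominator in that case, for example for regularly varying tails. Our proofs also do not cover matrices that contract only on average, or matrices with negative entries. Finally, the behaviour of (10) as $A\to I$ may give information on parallel queues with coupled input in three or more dimensions.

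## References

1. I. Adan, O. Boxma and J. Resing. Functional equations with multiple recursive terms. *Queueing Systems* 102 (2022), 7–23.
2. E. S. Badila, O. J. Boxma, J. A. C. Resing and E. M. M. Winands. Queues and risk models with simultaneous arrivals. *Adv. Appl. Probab.* 46 (2014), 812–831.
3. O. F. Bandtlow and O. Jenkinson. On the Ruelle eigenvalue sequence. *Ergodic Theory Dynam. Systems* 28 (2008), 1701–1711.
4. S. C. Borst, O. J. Boxma and M. B. Combé. An M/G/1 queue with customer collection. *Stochastic Models* 9 (1993), 341–371.
5. O. Boxma, A. Löpker, M. Mandjes and Z. Palmowski. A multiplicative version of the Lindley recursion. *Queueing Systems* 98 (2021), 225–245.
6. O. Boxma, M. Mandjes and J. Reed. On a class of reflected AR(1) processes. *J. Appl. Probab.* 53 (2016), 818–832.
7. I. Cipriano and N. Jurga. Approximating integrals with respect to stationary probability measures of iterated function systems. arXiv:1907.03872.
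8. J. W. Cohen and O. J. Boxma. *Boundary Value Problems in Queueing System Analysis.* North-Holland, 1983.
9. I. Dimitriou. On Markov-dependent reflected autoregressive processes and related models. arXiv:2404.10361.
10. I. Dimitriou. On a class of multiplicative Lindley-type recursions with Markov-modulated dependencies. arXiv:2508.20495.
11. I. Dimitriou. Exact tail asymptotics for higher-order multiplicative Lindley recursions. arXiv:2612.32123.
12. I. Dimitriou and I. J. B. F. Adan. On vector-valued functional equations with multiple recursive terms. arXiv:2507.01871.
13. O. Jenkinson and M. Pollicott. Orthonormal expansions of invariant densities for expanding maps. *Adv. Math.* 192 (2005), 1–34.
14. G. Lechner, D. Li, H. Queffélec and L. Rodríguez-Piazza. Approximation numbers of weighted composition operators. *J. Funct. Anal.* 274 (2018), 1928–1958.
15. J.-W. Lee and G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica* 42 (2006), 205–218.
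16. D. H. Mayer. On composition operators on Banach spaces of holomorphic functions. *J. Funct. Anal.* 35 (1980), 191–206.
17. D. Ruelle. Zeta-functions for expanding maps and Anosov flows. *Invent. Math.* 34 (1976), 231–242.
18. B. Simon. *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.
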